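# When Is Attention Smoother Than √n?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lipschitz constant of self-attention can grow like $\sqrt n$ with the sequence length $n$, whereas measurements on text show a growth closer to $n^{1/4}$. We determine the exact growth in two regimes where the exponent is smaller than $1/2$.

In the first regime, inputs are arbitrary and attention is *tied*. This covers L2 self-attention and isotropic dot-product attention after normalization. We compute the Lipschitz constant up to a universal factor, for every length $n$ and head dimension $k$. It is of order $n^{1/4}\sqrt{\log n}$ when $k\ge\log^2n$, and the factor $n^{1/4}$ saturates at $(4/3)^{k/4}$ on long sequences. With $L$ layers, the sharp exponent is $1/2-2^{-L-1}$.

In the second regime, queries and keys are arbitrary and tokens are Gaussian. The local Lipschitz constant then has exponent $\big(\frac12-\frac1{1+2H^2}\big)_+$, where $H$ is the norm of the whitened query-key matrix, so a phase transition occurs at $H^2=1/2$. The same exponent gives the exact rate of convergence of attention to its mean-field limit. In both regimes, causal masking leaves the Lipschitz exponent of a layer unchanged.

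## 1. Introduction

Transformers (Vaswani et al., 2017) process sequences of very different lengths with a single set of weights. Self-attention is the only part of the architecture in which tokens interact, so it decides how the sensitivity of the model depends on the length. We study this sensitivity through the Euclidean Lipschitz constant, which enters robustness certificates (Tsuzuku et al., 2018), generalization bounds (Bartlett et al., 2017) and the construction of invertible networks (Behrmann et al., 2019).

Castin, Ablin and Peyré (2024) showed that on $n$ tokens of norm at most $R$, this constant is at most of order $\sqrt n$. They also showed that this rate is attained unless $n$ is exponentially large in $R^2$, and concluded that the dependence on $n$ obstructs the design of robust Transformers. Even for L2 self-attention, which was designed to be Lipschitz, the available bound is $O(\sqrt n\log n)$ (Kim et al., 2021).

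On text, however, Castin et al. measured a growth close to $n^{1/4}$. This raises two questions. Can the structure of a head force a growth slower than $\sqrt n$ on all inputs? And what is the growth of a general head on typical inputs? We answer the first for tied heads and the second for Gaussian inputs, with matching upper and lower bounds.

### 1.1 Contributions

- We determine the Lipschitz constant of tied self-attention up to a universal factor, for all lengths and dimensions (Theorem 3.2). Its largest value over dimensions is of order $n^{1/4}\sqrt{\log n}$, at any temperature.
- We show that normalization can change the exponent (Corollary 3.4). Restricting an isotropic head from the ball to the sphere lowers it from $1/2$ to at most $1/4$. In fixed dimension, it also replaces the exponential mean-field constant by one that is linear in $R^2$.
- For arbitrary queries and keys and Gaussian tokens, we compute the exponent of the local Lipschitz constant (Theorem 3.5). It vanishes below a critical threshold and takes every value in $(0,1/2)$ above it.
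- We compute the exponent of the mean squared error between attention on $n$ Gaussian tokens and its mean-field limit (Theorem 3.6). For this error and this model, it settles the question of sharp rates raised by Bohbot et al. (2026).
- We extend the Lipschitz results to masked attention, and find the sharp exponents for deep tied Transformers and for deep attention networks on Gaussian tokens with $H\le1$ (Section 4).

### 1.2 Related Work

**Regularity of self-attention.** The closest works are Castin et al. (2024) and Kim et al. (2021), discussed above. Yudin et al. (2025) give local upper bounds that depend on the attention matrix. Emadi (2026) obtains length-independent bounds by measuring the largest change of a token instead of the Euclidean norm. To our knowledge, no sharp Euclidean exponent strictly between $0$ and $1/2$ was known for self-attention.

**Attention on random tokens.** Castin et al. (2025) show that mean-field attention preserves Gaussian measures, and Cole et al. (2026) study its stability on sub-Gaussian data. Bohbot et al. (2026) introduce the parameter $H$, which they call the attention horizon. For sub-Gaussian tokens, they bound the error on Lipschitz statistics of the output by $n^{-1/(2+64H^2)}$ up to logarithms, extend their analysis to the mean squared error, and ask when such slow rates are sharp. Bruno et al. (2026) study long-context scaling limits of attention.

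On Gaussian keys, one row of the attention matrix is an instance of the random energy model (Derrida, 1981; Ben Arous et al., 2005). Giorlandino and Goldt (2025) use this connection for Transformers. Our single-row estimates follow that theory. The exponents come from the competition between rare rows and rare columns.

**Hubs and kernel smoothing.** Points that are close to many others are known as hubs (Radovanović et al., 2010). In fixed dimension, covering arguments bound the total weight that a kernel smoother can give to one point (Devroye and Wagner, 1980; Spiegelman and Sacks, 1980). For averages over balls, the best constant is related to kissing numbers (Aldaz, 2021). Lemma 3.3 is an inequality of this type for the Gaussian kernel, with the right dependence on both $n$ and $k$.

### 1.3 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the operator norm, and $B_R$ for the closed ball of radius $R$ centered at $0$. Sequences carry the norm $\|X\|_F=(\sum_i|x_i|^2)^{1/2}$, and $\mathrm{Lip}$ refers to this norm. The local Lipschitz constant of $f$ at $X$ is $\|D_Xf\|_2$. We write $a\asymp b$ when $a/b$ lies between two positive universal constants. Throughout, $n\ge2$. For random inputs, $o(1)$ denotes a term that tends to $0$ in probability as $n\to\infty$.

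## 2. Standard and Tied Self-Attention

### 2.1 Unmasked Self-Attention

**Definition 2.1** (Self-attention). Let $Q,K,V\in\mathbb R^{k\times d}$ and $A=K^\top Q/\sqrt k$. For $X\in(\mathbb R^d)^n$,
$$f(X)_i=V\sum_jP_{ij}x_j,\qquad P_{ij}=\frac{e^{\langle Ax_i,x_j\rangle}}{\sum_le^{\langle Ax_i,x_l\rangle}}.$$
Its mean-field version is $F(\mu)=(\Gamma_\mu)_\sharp\mu$, where
$$\Gamma_\mu(x)=\frac{\int Vy\,e^{\langle Ax,y\rangle}\,d\mu(y)}{\int e^{\langle Ax,y\rangle}\,d\mu(y)}.$$

**Definition 2.2** (Tied self-attention). Let $G(z)=e^{-|z|^2/2}$. For $Z\in(\mathbb R^k)^n$,
$$g(Z)_i=\sum_jP_{ij}z_j,\qquad P_{ij}=\frac{G(z_i-z_j)}{N_i},\qquad N_i=\sum_jG(z_i-z_j).$$
A tied head is a map $X\mapsto Wg(QX)$, where the matrices $W$ and $Q$ act on each token.

The L2 self-attention heads of Kim et al. (2021) are tied heads. Changing the temperature replaces $g$ by $Z\mapsto g(tZ)/t$, which has the same Lipschitz constant.

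### 2.2 Masked Self-Attention

The masked maps $f^m$ and $g^m$ are obtained by restricting all sums in row $i$ to indices at most $i$, and setting $P_{ij}=0$ for $j>i$. With or without the mask, $P$ is row-stochastic and $N_i\ge1$.

### 2.3 Normalization

Suppose that the tokens have been normalized to a common norm and that $A=\beta I_d$ with $\beta>0$. This is the main model studied by Geshkovski et al. (2023). The logits then differ from $-\beta|x_i-x_j|^2/2$ by a constant, so
$$f(X)=\beta^{-1/2}\,Vg(\beta^{1/2}X).\tag{1}$$
More generally, a head that shares its queries and keys and normalizes them has the attention matrix of Definition 2.2.

## 3. Exact Growth of the Lipschitz Constant of Self-Attention

### 3.1 Lipschitz Constants and Attention Matrices

At every input, the dependence on $n$ is governed by the norm of the attention matrix (see Appendix A.1).

**Lemma 3.1.** *Let $X\in B_R^n$, let $s_2(V)$ be the second singular value of $V$, and let $P^\circ$ be $P$ with its diagonal set to zero. Then*
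$$\frac{s_2(V)}{2\sqrt2}\|P^\circ\|_2\le\|D_Xf\|_2\le\|V\|_2\,(1+3\|A\|_2R^2)\,\|P\|_2 .$$
*The same holds for $f^m$.*

Since $P$ is row-stochastic, $\|P\|_2^2$ is at most its largest column sum. The rate $\sqrt n$ therefore requires a token that collects a fixed fraction of all the attention. Each of the two regimes below limits how much one token can collect.

### 3.2 Tied Attention on Arbitrary Inputs

**Sharp bound.** Define
$$\Phi(n,k)^2=\min_{1\le p\le2}\ n^{1-1/p}\left(\frac4{p(4-p)}\right)^{k/(2p)}.$$
We check in Appendix A.2 that
$$n^{1/4}e^{-(\log n)^2/(2k)}\le\Phi(n,k)\le\min\big\{n^{1/4},(4/3)^{k/4}\big\},\tag{2}$$
and that $\Phi(n,k)=(4/3)^{k/4}$ when $n\ge e^{k/2}$.

**Theorem 3.2.** *For all $n\ge2$ and $k\ge1$, tied self-attention on $(\mathbb R^k)^n$ satisfies*
$$\mathrm{Lip}(g)\asymp\log n+\sqrt{\log n}\ \Phi(n,k).$$
*In particular, $\mathrm{Lip}(g)\asymp n^{1/4}\sqrt{\log n}$ when $k\ge\log^2n$. Explicitly, for $0<\rho\le\infty$ and $\sigma^2=\min\{2\log n,4\rho^2\}$,*
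$$\mathrm{Lip}(g_{|B_\rho^n})\le\sigma^2+(1+2\sigma)\,\Phi(n,k).\tag{3}$$

The proof is in Appendices A.3 and A.4. Its main ingredient is a bound on the attention received at a location $y\in\mathbb R^k$,
$$\mathcal C(y)=\sum_i\frac{G(z_i-y)}{N_i}.$$
Column $j$ of $P$ sums to $\mathcal C(z_j)$.

**Lemma 3.3.** *For unmasked tied attention, $\mathcal C(y)\le\Phi(n,k)^2$ for every input and every $y$.*

*Proof.* Translate so that $y=0$. Let $\varphi_z(u)=(2/\pi)^{k/4}e^{-|u-z|^2}$, so that $\int\varphi_z\varphi_{z'}=G(z-z')$. With $S=\sum_j\varphi_{z_j}$, we have $N_i=\int\varphi_{z_i}S$. For $h\in L^2(\mathbb R^k)$, the Cauchy-Schwarz inequality gives
$$\sum_i\frac1{N_i}\Big(\int\varphi_{z_i}h\Big)^2\le\sum_i\int\frac{\varphi_{z_i}}S\,h^2=\int h^2.\tag{4}$$
Take $h(u)=e^{-b|u|^2}$ with $b=p/(4-p)$. Then
$$\Big(\int\varphi_zh\Big)^2=\Big(\frac2\pi\Big)^{k/2}\Big(\frac\pi{1+b}\Big)^kG(z)^p,\qquad\int h^2=\Big(\frac\pi{2b}\Big)^{k/2}.$$
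Hence
$$\sum_i\frac{G(z_i)^p}{N_i}\le\Big(\frac{(1+b)^2}{4b}\Big)^{k/2}=\Big(\frac4{p(4-p)}\Big)^{k/2}.\tag{5}$$
We conclude by Hölder's inequality with the weights $1/N_i$, whose sum is at most $n$. ∎

The exponent $1/4$ comes from a simple configuration. Put $\sqrt n$ tokens, the hubs, at the origin. Put $n$ tokens, the satellites, at distance $\sqrt{\log n}$ along orthogonal directions. Each satellite gives comparable total weight to itself, to the hubs and to the other satellites. Moving $\sqrt n$ hubs thus moves $n$ outputs, an amplification of order $(n/\sqrt n)^{1/2}=n^{1/4}$. To use fewer hubs, one would have to bring the satellites closer, and they would then attend mostly to one another.

**Effect of normalization.** Equation (1) transfers Theorem 3.2 to dot-product attention (see Appendix A.5).

**Corollary 3.4.** *Let $d\ge2$, let $\mathbb S\subset\mathbb R^d$ be the centered sphere of radius $R$, and let $f_A$ and $F_A$ be self-attention and mean-field self-attention with parameters $(A,I_d)$.*

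1. *We have $\sup_{\beta>0}\mathrm{Lip}(f_{\beta I|\mathbb S^n})\asymp\log n+\sqrt{\log n}\,\Phi(n,d)$.*
2. *On probability measures supported in $\mathbb S$, the map $F_{\beta I}$ is Lipschitz for the 2-Wasserstein distance, with constant at most $4\beta R^2+(1+4\sqrt\beta R)(4/3)^{d/4}$.*
3. *If $A$ is not a nonnegative multiple of $I_d$, then $\sup_{\beta>0}\mathrm{Lip}(f_{\beta A|\mathbb S^n})\ge\sqrt{n-1}$.*

On the ball $B_R$, the same head $f_{\beta I}$ attains the rate $\sqrt n$, and its mean-field constant is exponential in $\beta R^2$ (Castin et al., 2024, Propositions 3.4 and 3.6). Together with item 3, this shows that isotropy and normalization are both needed for the improvement.

### 3.3 General Attention on Gaussian Inputs

**Phase transition.** Fix $A$, $V$ and a covariance matrix $\Sigma$. Consider tokens
$$x_i=\Sigma^{1/2}\gamma_i+u_i,\qquad\max_i|u_i|=o(\sqrt{\log n}),\tag{6}$$
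where the $\gamma_i$ are independent standard Gaussian vectors. The $u_i$ are otherwise arbitrary and may depend on the $\gamma_j$. They can represent bounded word embeddings or positional encodings. Set
$$H=\|\Sigma^{1/2}A\Sigma^{1/2}\|_2,\qquad\alpha(H)=\Big(\frac12-\frac1{1+2H^2}\Big)_+.$$

**Theorem 3.5.** *If $V$ has rank at least 2, then under (6),*
$$\|D_Xf\|_2=n^{\alpha(H)+o(1)}.$$

The proof is in Appendix A.7. For $H^2\le1/2$ there is no polynomial growth. Above this threshold, the most sensitive perturbations move the keys at the edge of the token cloud. These keys are read by about $n^{1-s^2}$ atypical queries, where $s=2H/(1+2H^2)$.

The theorem also covers tokens that are uniform on the sphere of radius $\sqrt d$, when $d/\log n\to\infty$ and a fixed head reads a fixed number of coordinates. Indeed, those coordinates of $\sqrt d\,\gamma_i/|\gamma_i|$ have the form (6).

**Convergence to the mean-field limit.** The same exponent governs the sampling error (see Appendix A.8).

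**Theorem 3.6.** *Let $\nu=\mathcal N(0,\Sigma)$ and let $\nu_n$ be the empirical measure of $n$ independent samples from $\nu$. If $V\Sigma^{1/2}\ne0$, then*
$$\|\Gamma_{\nu_n}-\Gamma_\nu\|_{L^2(\nu)}=n^{-\min\left\{\frac12,\ \frac1{1+2H^2}\right\}+o(1)}.$$

The exponent equals $\alpha(H)-1/2$. Attention therefore loses the parametric rate at the same threshold where its Lipschitz constant starts to grow polynomially.

**Multi-head self-attention.** If the matrix that combines a fixed number of heads is injective, the norm of the Jacobian is comparable to the largest norm among the heads. Theorem 3.5 then holds with $H$ equal to the largest horizon.

## 4. Exact Growth for Masked and Deep Self-Attention

### 4.1 Masked Self-Attention

The mask breaks the symmetry used in (4). The following inequality does not need it.

**Lemma 4.1.** *For tied attention, masked or not, every $w\in\mathbb R_+^n$ and $y\in\mathbb R^k$ satisfy*
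$$\sum_iw_i\frac{G(z_i-y)}{N_i}\le\big(2\|w\|_1\|w\|_\infty\big)^{1/2}.$$

*Proof.* The left side is the inner product of the unit vector $\varphi_y\in L^2$ with $\sum_iw_i\varphi_{z_i}/N_i$. The squared norm of the latter is at most
$$2\sum_i\frac{w_i}{N_i}\sum_{j\le i}G(z_i-z_j)\frac{w_j}{N_j}\le2\|w\|_\infty\sum_iw_i.\qquad∎$$

**Theorem 4.2.** *The lower bound of Theorem 3.2 holds for $g^m$. The upper bound (3) holds for $g^m$ with $\Phi(n,k)$ replaced by*
$$\min\Big\{(2n)^{1/4},\ \sqrt{2k+2\log(n+1)}\ \Phi(n,k)\Big\}.$$
*In particular, $\mathrm{Lip}(g^m)\asymp n^{1/4}\sqrt{\log n}$ when $k\ge\log^2n$.*

For smaller $k$, the two bounds differ by a factor $O(\log n)$. The Gaussian exponent is also unchanged.

**Theorem 4.3.** *Under the assumptions of Theorem 3.5, $\|D_Xf^m\|_2=n^{\alpha(H)+o(1)}$.*

These results are proved in Appendices B.1 and B.2.

### 4.2 Deep Networks

Multiplying the constants of individual layers adds their exponents. In both regimes, this greatly overestimates the growth.

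**Tied Transformers.** A tied block is a map
$$X\mapsto\Big(\phi\big(x_i+\textstyle\sum_hW_h\,g(Q_hX)_i\big)\Big)_{1\le i\le n},$$
where $\phi$ is 1-Lipschitz and $\sum_h\|W_h\|_2\|Q_h\|_2\le1$. This normalization leaves the temperatures free. Let $\Lambda_L(n)$ be the supremum of the Lipschitz constants of compositions of $L$ tied blocks, over all dimensions and numbers of heads.

**Theorem 4.4.** *There is a universal constant $C$ such that, with or without masking,*
$$C^{-L}\,n^{\frac12-2^{-L-1}}\le\Lambda_L(n)\le(C\log n)^L\,n^{\frac12-2^{-L-1}}.$$

The exponents are $1/4,\ 3/8,\ 7/16,\dots$ The reason is Lemma 4.1: influence spread over $m$ tokens cannot be traced back, through one layer, to fewer than about $\sqrt m$ tokens (see Appendix B.3). In particular, reaching the rate $\sqrt n$ takes at least $(1-o(1))\log_2\log n$ tied blocks.

**Gaussian inputs.** Consider $L$ unmasked residual layers $X\mapsto X+f_l(X)$ with fixed parameters $(A_l,V_l)$. In the mean-field limit, Gaussian tokens stay Gaussian, with covariances
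$$\Sigma_1=\Sigma,\qquad\Sigma_{l+1}=(I+V_l\Sigma_lA_l)\,\Sigma_l\,(I+V_l\Sigma_lA_l)^\top.$$

**Theorem 4.5.** *Let $1/2\le H^2\le1$, and suppose that $\|\Sigma_l^{1/2}A_l\Sigma_l^{1/2}\|_2\le H$ for all $l$. Under (6), the local Lipschitz constant of the network is at most*
$$n^{\frac12-\frac1{v_L}+o(1)},\qquad v_L=2H^{2L}+\sum_{j=0}^{L-1}H^{2j}.$$
*For every such $H$ and every $L$, some network attains this exponent.*

The proof is in Appendix B.4. The exponent never exceeds $H^2-1/2$. In particular, the phase without polynomial growth persists at every fixed depth, with the same threshold as for one layer.

## 5. Discussion

The experiments of Castin et al. (2024) use heads of dimension $k=64$ and lengths $n\le100$. In that range, (2) shows that $\Phi(n,k)$ is within 16% of $n^{1/4}$. The exponent they measured thus coincides with the worst case for tied heads of that size.

We do not prove that this mechanism causes their measurement. The heads of BERT and GPT-2 are not tied, text is not Gaussian, and we ran no new experiments. Theorem 3.5 shows that $1/4$ is not a universal exponent for typical data, since on Gaussian tokens it occurs only at $H^2=3/2$. It also gives a prediction that can be tested head by head: the exponent should increase with the horizon.

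The results for tied attention are non-asymptotic. The Gaussian results are asymptotic at fixed head dimension, and Theorem 4.5 leaves horizons larger than 1 open.

## Conclusion

We have determined the growth of the Lipschitz constant of self-attention in two regimes below $\sqrt n$. Tied attention obeys an $n^{1/4}$ law on arbitrary inputs. On bounded inputs, its unmasked version also has a length-independent bound that is polynomial in the radius. General attention on Gaussian inputs has an explicit exponent with a phase transition, and this exponent also gives the rate of the mean-field limit. Computing typical exponents for heads of dimension comparable to $\log n$ is a natural next step.

## Impact Statement

This work is theoretical. Its bounds may be useful for certifying the robustness of sequence models.

## A. Proofs of Section 3

### A.1 Proof of Lemma 3.1

Let $m_i=\sum_jP_{ij}x_j$ and $\mathrm{Var}_i=\sum_jP_{ij}(x_j-m_i)(x_j-m_i)^\top$. With or without the mask, the Jacobian $J$ has blocks
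$$J_{ij}=P_{ij}V\big[I+(x_j-m_i)(Ax_i)^\top\big]+\mathbf 1_{i=j}\,V\,\mathrm{Var}_i\,A.$$
The upper bound follows from $|x_j-m_i|\le2R$, $\|\mathrm{Var}_i\|_2\le R^2$ and $\|P\|_2\ge1$.

For the lower bound, let $J^\circ$ be $J$ without its diagonal blocks, so that $\|J^\circ\|_2\le2\|J\|_2$. Choose a unit vector $w$ with $|P^\circ w|=\|P^\circ\|_2$. For the perturbation $(w_je)_j$, the $i$-th output of $J^\circ$ is $T_ie$, where
$$T_i=(P^\circ w)_i\,V+y_i(Ax_i)^\top$$
for some vector $y_i$.

Let $e_1,e_2$ be the two leading right singular vectors of $V$. Their span contains a unit vector orthogonal to $Ax_i$. Therefore $|T_ie_1|^2+|T_ie_2|^2\ge s_2(V)^2(P^\circ w)_i^2$. Summing over $i$ gives $2\|J^\circ\|_2^2\ge s_2(V)^2\|P^\circ\|_2^2$. ∎

### A.2 Estimates on Φ

The upper bounds in (2) correspond to $p=2$ and $p=1$. For the lower bound, write $p=2(1-c)$ with $c\in[0,1/2]$, so that $p(4-p)/4=1-c^2$. The logarithm of the quantity minimized in $\Phi^2$ is
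$$\Big(1-\frac1p\Big)\log n-\frac k{2p}\log(1-c^2)\ \ge\ \Big(\frac12-c\Big)\log n+\frac{kc^2}4\ \ge\ \frac{\log n}2-\frac{\log^2n}k.$$

Since $p\mapsto\log\frac4{p(4-p)}$ is convex, this logarithm is a convex function of $1/p$. Its derivative in $1/p$ at $p=1$ is $-\log n+\frac k2(\log\frac43+\frac23)$. This is negative when $\log n\ge k/2$, so the minimum is then attained at $p=1$. ∎

### A.3 Proof of Theorem 3.2: Upper Bound

With $m_i=g(Z)_i$, differentiation gives
$$(D_Zg)(\epsilon)_i=\sum_jP_{ij}\epsilon_j-\sum_jP_{ij}(z_j-m_i)\langle z_j-z_i,\epsilon_j-\epsilon_i\rangle.\tag{7}$$
Because $N_i\ge1$, we have $|z_j-z_i|^2\le2\log(1/P_{ij})$. A row of $P$ has entropy at most $\log n$, so on $B_\rho^n$,
$$\sum_jP_{ij}|z_j-m_i|^2\le\sum_jP_{ij}|z_j-z_i|^2\le\sigma^2.$$
By Cauchy-Schwarz,
$$|(D_Zg)(\epsilon)_i|\le\Big(\sum_jP_{ij}|\epsilon_j|^2\Big)^{1/2}+\sigma\Big(\sum_jP_{ij}\langle z_j-z_i,\epsilon_j\rangle^2\Big)^{1/2}+\sigma^2|\epsilon_i|.\tag{8}$$

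Let $\mathcal C_*=\sup_y\mathcal C(y)$, so that $\sum_iP_{ij}\le\mathcal C_*$. For a unit vector $v$, use $t^2\le\cosh(\sqrt2t)$ and complete the square to get
$$\sum_iP_{ij}\langle z_j-z_i,v\rangle^2\le\frac e2\Big(\mathcal C(z_j+\sqrt2v)+\mathcal C(z_j-\sqrt2v)\Big)\le4\,\mathcal C_*.$$
Taking the Euclidean norm of (8) over $i$ gives
$$\|D_Zg\|_2\le\sigma^2+(1+2\sigma)\sqrt{\mathcal C_*}.\tag{9}$$
Lemma 3.3 and the convexity of $B_\rho^n$ give (3). The derivation of (9) also applies to $g^m$, with the masked $N_i$ in the definition of $\mathcal C$. ∎

### A.4 Proof of Theorem 3.2: Lower Bound

Both constructions below work with or without the mask.

**The term $\log n$.** Put $n-1$ tokens at $0$ and the last token at $tv$, where $|v|=1$. Its output is $tv/(1+(n-1)e^{-t^2/2})$. At $t^2=2\log(n-1)$, the derivative has norm $(1+\log(n-1))/2$.

This proves the theorem when $k\le2$ or $n$ is bounded, since $\Phi$ is then bounded. Assume from now on that $m=k-2\ge1$ and that $\ell=\lfloor n/3\rfloor$ exceeds a large universal constant.

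**A spherical integral.** Let $M(t)=\mathbb Ee^{t\omega_1}$, where $\omega$ is uniform on the unit sphere of $\mathbb R^{m+1}$. We use the following classical Bessel-type bound (compare Amos, 1974):
$$M(t)\le e^{tc}(1-c^2)^{m/2}\qquad\text{for }t=\frac{mc}{1-c^2},\quad c\in[0,1).\tag{10}$$
To prove it, note that $M''+mM'/t=M$. The function $y=M'/M$ is nondecreasing because $M$ is log-convex. Thus $0\le y'=1-y^2-my/t$, which gives $y\le c$. The logarithm of the right side of (10) has derivative $c$ with respect to $t$, so integration proves (10).

**Choice of parameters.** For $c\in[0,1/2]$, set
$$r^2=\frac{mc}{1-c^2},\qquad T=e^{(1-c)r^2}(1-c^2)^{-m/2},\qquad p=2(1-c).$$
Take the largest $c$ for which $T\le\ell$. Then $p=1$ or $T=\ell$, and in both cases
$$Te^{-r^2/2}=T^{1-1/p}(1-c^2)^{-m/(2p)}\ge\Phi(\ell,m)^2\asymp\Phi(n,k)^2.\tag{11}$$
Moreover, $\log\ell\ge(1-c)r^2+mc^2/2\ge\frac{11}{16}r^2$. We may therefore define $s>0$ by $s^2=2\log\ell-r^2$, and we have $s^2\ge\frac12\log\ell$.

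**The configuration.** In $\mathbb R^{m+1}\times\mathbb R$, list the following tokens in order:

- $\ell$ distant tokens at $(0,-s)$;
- $\lceil e^{r^2/2}\rceil$ hubs at $(0,1)$;
- $\lfloor T\rfloor$ satellites at $(r\omega^{(i)},0)$, with $|\omega^{(i)}|=1$.

There are at most $3\ell$ of them. Send any remaining tokens to infinity, where their effect on the rows considered below vanishes.

If the $\omega^{(i)}$ are independent and uniform, the expected kernel between two satellites is $e^{-r^2}M(r^2)\le1/T$, by (10). We can thus choose them so that, for at least half of the satellites, the total kernel weight of all satellites lies in $[1,4]$. For such a satellite $i$, the hubs have total kernel weight in $[e^{-1/2},2e^{-1/2}]$, and the distant tokens have total kernel weight $1$. Its total attention weights $w_{\rm hub}$ and $w_{\rm far}$ on these two groups are therefore at least $1/12$.

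Take $\epsilon_j=(0,1)$ on the hubs and $\epsilon_j=0$ elsewhere. By (7), the last coordinate of $(D_Zg)(\epsilon)_i$ is $w_{\rm hub}(w_{\rm hub}-s\,w_{\rm far})$. Its absolute value is at least a universal multiple of $s$. Hence $\|D_Zg\|_2^2$ is at least a universal multiple of $s^2Te^{-r^2/2}$, and (11) concludes the proof. ∎

### A.5 Proof of Corollary 3.4

The upper bound in item 1 follows from (1). For the lower bound, any finite configuration in $\mathbb R^{d-1}$ is a limit of translates of configurations on spheres of $\mathbb R^d$ whose radii tend to infinity. The map $g$ is continuous and commutes with translations. The supremum is therefore at least $\mathrm{Lip}(g)$ in dimension $d-1$, and $\Phi(n,d-1)\asymp\Phi(n,d)$.

For item 2, apply (3) with $\rho=\sqrt\beta R$ to two optimally matched empirical measures with the same number of points. The general case follows by density and continuity of $F$.

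For item 3, choose $x\in\mathbb S$ such that $Ax$ is not a nonnegative multiple of $x$. There are distinct $y,y'\in\mathbb S$ near $RAx/|Ax|$ whose inner products with $Ax$ exceed $\langle Ax,x\rangle$. On the inputs $(y,x,\dots,x)$ and $(y',x,\dots,x)$, the last $n-1$ outputs tend to $y$ and $y'$ respectively as $\beta\to\infty$. ∎

### A.6 Sums Over Gaussian Tokens

Set $\tau=\sqrt{2\log n}$ and $a_i=\gamma_i/\tau$.

**Lemma A.1.** *Let $E:\mathbb R^d\times\mathbb R^d\to\mathbb R$ be continuous, and let $I,J\subset\{1,\dots,n\}$ be deterministic sets of size at least $n/3$. Then $\max_i|a_i|\le1+o(1)$. Uniformly for $a$ in a bounded set,*
$$\log_n\sum_{j\in J}n^{E(a,a_j)}=1+\max_{|b|\le1}\big(E(a,b)-|b|^2\big)+o(1).$$
*Moreover,*
$$\log_n\big\|(n^{E(a_i,a_j)})_{i\in I,j\in J}\big\|_2=1+\max_{|a|,|b|\le1}\Big(E(a,b)-\frac{|a|^2+|b|^2}2\Big)+o(1).$$
*The probability that an error term exceeds a fixed $\delta>0$ is polynomially small in $n$.*

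*Proof.* Fix $\eta>0$. A union bound gives $\max_i|a_i|\le1+\eta$, with polynomially small failure probability. Cover $B_{1+\eta}$ by finitely many balls $U$ of radius $2\eta$ with centers in $B_1$.

The number of $j\in J$ with $a_j\in U$ is binomial, with mean $n^{1-\inf_U|b|^2+o(1)}$. This exponent is positive. By the Chebyshev and Markov inequalities, the count lies between half its mean and $n^\eta$ times its mean, again with polynomially small failure probability. The same holds for $I$.

The first formula follows from uniform continuity of $E$ on compact sets, since $\eta$ is arbitrary. For the second, bound the norm from above by the Frobenius norm, and from below by testing the matrix on the indicator vectors of two balls of the cover. ∎

We also need a one-dimensional optimization. Define the nonincreasing function
$$\psi(t)=\begin{cases}\frac12-t^2,&0\le t\le\frac12,\\(1-t)_+^2,&t\ge\frac12.\end{cases}$$

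**Lemma A.2.** *We have $\max_{s\ge0}\big(\frac12-\psi(Hs)-\frac{s^2}2\big)=\alpha(H)$. The maximum is attained at $s_*=0$ if $H^2\le1/2$. Otherwise it is attained at $s_*=2H/(1+2H^2)<1$, and $Hs_*\in(1/2,1)$.*

*Proof.* The case $H^2\le1/2$ follows from $\psi(t)\ge\frac12-t^2$. If $H^2>1/2$, the objective increases while $Hs\le1/2$. It is concave afterwards, with critical point $s_*$ and value $\frac12-\frac1{1+2H^2}$. ∎

### A.7 Proof of Theorem 3.5

Let $B=\Sigma^{1/2}A\Sigma^{1/2}$. Under (6), we have $e^{\langle Ax_i,x_j\rangle}=n^{2\langle Ba_i,a_j\rangle+o(1)}$, uniformly in $i$ and $j$. Set
$$\chi(v)=\max_{|b|\le1}\big(2\langle v,b\rangle-|b|^2\big)=|v|^2-(|v|-1)_+^2.$$
Applying Lemma A.1 to the denominators gives, uniformly,
$$P_{ij}=n^{-1+2\langle Ba_i,a_j\rangle-\chi(Ba_i)+o(1)}.\tag{12}$$
Checking the ranges $|v|\le\frac12$, $\frac12\le|v|\le1$ and $|v|\ge1$, we find
$$\max_{|b|\le1}\Big(2\langle v,b\rangle-\frac{|b|^2}2\Big)-\chi(v)=\frac12-\psi(|v|).$$
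Lemmas A.1 and A.2 now yield
$$\log_n\|P\|_2=\max_{|a|\le1}\Big(\frac12-\psi(|Ba|)-\frac{|a|^2}2\Big)+o(1)=\alpha(H)+o(1).$$
The same estimate holds for the submatrix with rows $i>n/2$ and columns $j\le n/2$, which is also a submatrix of $P^\circ$. Since $\max_i|x_i|=O(\sqrt{\log n})$ with probability tending to 1, Lemma 3.1 concludes the proof. ∎

### A.8 Proof of Theorem 3.6

Write the query as $x=\Sigma^{1/2}\gamma$, with $\gamma$ standard Gaussian. Set $\theta=B\gamma$, $t=|\theta|/\tau$ and
$$w_j=e^{\langle\theta,\gamma_j\rangle-|\theta|^2/2},\qquad S_0=\frac1n\sum_jw_j,\qquad S_1=\frac1n\sum_jw_j(\gamma_j-\theta).$$
Then $\Gamma_{\nu_n}(x)-\Gamma_\nu(x)=V\Sigma^{1/2}\Delta$, where $\Delta=S_1/S_0$. Expectations below are over the keys, with the query fixed. We have $\mathbb ES_0=1$ and $\mathbb ES_1=0$. Fix a small $\eta>0$. Constants may depend on $A$, $V$ and $\Sigma$.

**Upper bound.** The event $\mathcal A=\{\max_j|\gamma_j|\le(1+\eta)\tau\}$ has probability tending to 1. On $\mathcal A$, if $t\ge1$, then $|\Delta|\le3|\theta|$. If $t\le1$, then $|\Delta|\le3\tau$, and the identity $\Delta=S_1+(1-S_0)\Delta$ gives
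$$|\Delta|\le|S_1|+3\tau|S_0-1|.$$

For $t\le1$, multiply each $w_j$ by $\mathbf 1\{|\gamma_j|\le(1+\eta)\tau\}$, which changes nothing on $\mathcal A$. Let $\xi$ be standard Gaussian. By exponential tilting, the biases of the truncated $S_0$ and $S_1$ are at most
$$\mathbb E\big[(1+|\xi|)\mathbf 1\{|\xi|\ge(1-t)\tau\}\big]\le C\tau^dn^{-(1-t)^2}\le C\tau^dn^{-\psi(t)}.$$
Their variances are at most
$$\frac{C\tau^2}n\,e^{|\theta|^2}\,\mathbb P\big(|2\theta+\xi|\le(1+\eta)\tau\big)\le C\tau^2n^{-1+2t^2-(2t-1-\eta)_+^2}\le C\tau^2n^{-2\psi(t)+2\eta}.$$
Hence, for large $n$ and all $\theta$,
$$\mathbb E\big[|\Delta|^2\mathbf 1_{\mathcal A}\big]\le(1+|\theta|^2)\,n^{-2\psi(t)+3\eta}.$$

Lemma A.2 with $s=|\gamma|/\tau$ gives $n^{-2\psi(t)}e^{-|\gamma|^2/2}\le n^{2\alpha(H)-1}$. Now integrate over the query. The region $|\gamma|\le2\tau$ has polylogarithmic volume, and its complement contributes $O(n^{-2})$. The integral is thus at most $n^{2\alpha(H)-1+4\eta}$ for large $n$. Markov's inequality gives the upper bound.

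**Lower bound.** Let $v$ be a leading right singular vector of $V\Sigma^{1/2}$. It suffices to bound $|\langle v,\Delta\rangle|$ from below. Write
$$\langle v,\Delta\rangle=\frac{\sum_j\zeta_j}{nS_0},\qquad\zeta_j=w_j\langle v,\gamma_j-\theta\rangle.$$
For every query, $S_0\le n^\eta$ with probability at least $1-n^{-\eta}$.

Suppose first that $H^2\le1/2$. For each fixed query, the central limit theorem shows that $|\langle v,\Delta\rangle|\ge n^{-1/2-2\eta}$ with probability tending to 1. By Fubini's theorem and dominated convergence, the measure of the queries for which this fails tends to 0 in probability. This proves the lower bound.

Suppose now that $H^2>1/2$. Set $t_*=Hs_*$, and choose $a_*$ and $b_*$ with $|a_*|=s_*$, $|b_*|=1$ and $Ba_*=t_*b_*$. The set $U$ of queries with $|\gamma/\tau-a_*|\le\eta$ has measure at least $n^{-s_*^2}$ for large $n$. Let $\lambda=n^{1-\psi(t_*)-C\eta}$, with $C$ a sufficiently large constant. Uniformly over $U$, two facts hold for large $n$.

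- With probability at least $n^{-1+\eta}$, we have $|\zeta_j|\ge3\lambda$. Indeed, this holds when $|\gamma_j/\tau-(1-2\eta)b_*|\le\eta$ and $|\langle v,\gamma_j-\theta\rangle|\ge1$, because $2t_*-t_*^2=1-\psi(t_*)$. This region has volume tending to infinity, and the Gaussian density on it is at least $(2\pi)^{-d/2}n^{-(1-\eta)^2}$.
- With probability at least $1/2$, we have $|\zeta_j|\le\lambda$. Indeed, this holds when $|\gamma_j|\le\sqrt\tau$.

The Kolmogorov-Rogozin inequality (Rogozin, 1961) states the following. If i.i.d. variables give probability at most $1-q$ to every interval of length $\lambda$, then the sum of $n$ of them gives probability at most $C'/\sqrt{nq}$ to every such interval, where $C'$ is universal.

We may take $q=n^{-1+\eta}$. Thus $|\langle v,\Delta\rangle|\ge\lambda/(2n^{1+\eta})$ with probability tending to 1, uniformly over $U$. By Fubini's theorem and Markov's inequality, with probability tending to 1 this holds on at least half of $U$. The squared error is then at least
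$$n^{-s_*^2-2\psi(t_*)-O(\eta)}=n^{2\alpha(H)-1-O(\eta)}.$$
Since $\eta$ is arbitrary, the proof is complete. ∎

## B. Proofs of Section 4

### B.1 Proof of Theorem 4.2

The lower bound was proved in Appendix A.4. By (9), it remains to bound $\mathcal C_*$. Lemma 4.1 with $w=\mathbf 1$ gives $\mathcal C_*\le\sqrt{2n}$.

For the other bound, take $y=0$ and $h$ as in Lemma 3.3, and set $S_i=\varphi_0+\sum_{j\le i}\varphi_{z_j}$. Then $\int\varphi_{z_i}S_i\le2N_i$, and pointwise in $u$,
$$\sum_i\frac{\varphi_{z_i}}{S_i}\le\log\frac{S_n}{S_0}\le\log(n+1)+|u|^2.$$
The mean of $|u|^2$ under the density proportional to $h^2$ is $k/(4b)\le k$. Applying Cauchy-Schwarz with $S_i$ in place of $S$ therefore gives (4) and (5) with an extra factor $2k+2\log(n+1)$. Hölder's inequality concludes the proof. ∎

### B.2 Proof of Theorem 4.3

Masking only increases the entries with $i>n/2\ge j$. The lower bound therefore follows from Appendix A.7.

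For the upper bound, fix $\delta\in(0,1)$. Starting from $m=n$, split the rows into blocks $\lfloor m/2\rfloor<i\le m$, halving $m$ until $m<n^\delta$. The remaining rows have norm at most $n^{\delta/2}$.

In the block indexed by $m$, only the first $m$ columns occur, and every denominator includes the first $\lfloor m/2\rfloor$ keys. Lemma A.1, applied with $m$ in place of $n$, gives (12) as an upper bound on the entries. The block thus has norm at most $m^{\alpha(H)+\delta}$. The failure probabilities in that lemma are polynomially small in $m\ge n^\delta$, so this holds for all $O(\log n)$ blocks with probability tending to 1. Summing the norms and applying Lemma 3.1 concludes the proof. ∎

### B.3 Proof of Theorem 4.4

**Upper bound.** By mollification, we may assume that the maps $\phi$ are smooth. Distinguishing whether $|z_i-z_j|^2$ exceeds $4\log n$, we get
$$P_{ij}|z_i-z_j|^2\le4\log n\,(P_{ij}+n^{-2}).$$
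By (8) and Jensen's inequality, the differential of a block therefore maps $\epsilon$ to a sequence $\epsilon'$ with
$$|\epsilon_i'|^2\le C\log^2n\sum_jM_{ij}|\epsilon_j|^2.$$
Here $M$ is a convex combination of $I$, $\mathbf 1\mathbf 1^\top/n$ and the attention matrices of the block.

If $w$ is a probability vector, then so is $M^\top w$, and
$$\|M^\top w\|_\infty\le(2\|w\|_\infty)^{1/2}.$$
This follows from Lemma 4.1 for attention matrices, and is immediate for the other two matrices. Starting from the uniform vector and iterating, we find that the column sums of $M_L\cdots M_1$ are at most $2n^{1-2^{-L}}$. The squared Lipschitz constant is thus at most $2(C\log^2n)^Ln^{1-2^{-L}}$.

**Lower bound.** Let $n_l=\lceil n^{2^{l-L}}\rceil$ for $0\le l\le L$, so that $n_L=n$ and $n_l\le n_{l-1}^2$. Write a token as $(z^{(1)},\dots,z^{(L)},s)$, with $z^{(l)}\in\mathbb R^n$ and $s\in\mathbb R$. Block $l$ has $\phi=\mathrm{id}$ and a single head, which reads $(z^{(l)},s)$ and writes only its last coordinate, into $s$.

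Choose the input as follows. For $i\le n_{l-1}$, put $z_i^{(l)}=0$. For $n_{l-1}<i\le n_l$, put $z_i^{(l)}=r_le_i$, where $e_i$ is the $i$-th basis vector and $e^{-r_l^2/2}=1/n_{l-1}$. Put the other $z_i^{(l)}$ so far away that their kernel with the first $n_l$ tokens is at most $1/n$. With or without the mask, each of the first $n_l$ tokens then gives total attention at least $1/4$ to the first $n_{l-1}$ tokens.

At $s=0$, the blocks leave this input unchanged, and the logits have zero derivative in $s$. The differential in the coordinates $s$ is therefore $(I+P_L)\cdots(I+P_1)$. It maps the indicator vector of the first $n_0$ tokens to a vector whose entries are all at least $4^{-L}$. Its norm is at least $4^{-L}\sqrt{n/n_0}$, and $n_0\le2n^{2^{-L}}$. ∎

### B.4 Proof of Theorem 4.5

Define $M_1=\Sigma^{1/2}$, $B_l=M_l^\top A_lM_l$ and $M_{l+1}=M_l+V_lM_lB_l$. Then $M_lM_l^\top=\Sigma_l$ and $\|B_l\|_2\le H\le1$.

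**The tokens.** We show by induction that the tokens entering layer $l$ equal $\tau(M_la_i+o(1))$, uniformly in $i$. This holds for $l=1$. If it holds for $l$, the argument for (12) applies, with $|B_la_i|\le1+o(1)$, and gives
$$(P_l)_{ij}=n^{-1+|a_j|^2-|a_j-B_la_i|^2+o(1)}.$$
Lemma A.1 gives $\sum_jn^{-1+|a_j|^2}=n^{o(1)}$. For every $\delta>0$, row $i$ therefore puts weight at most $n^{-\delta^2+o(1)}$ on the keys with $|a_j-B_la_i|\ge\delta$. Its output is $\tau(V_lM_lB_la_i+o(1))$, which completes the induction.

**Upper bound.** By Appendix A.1, the norms of the Jacobian blocks of layer $l$ are bounded by $O(\log n)$ times the entries of $I+P_l$. It thus suffices to bound the products $P_{l_1}\cdots P_{l_q}$ with $1\le q\le L$. Applying Lemma A.1 to each intermediate index, and then to the resulting matrix, shows that the norm of such a product has exponent
$$\max_{|b_0|,\dots,|b_q|\le1}\ \Big[\frac{|b_q|^2}2-\frac{|b_0|^2}2-\sum_{r=1}^q|b_r-B_{l_r}b_{r-1}|^2\Big].\tag{13}$$
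The sequence $v_0=2$, $v_r=1+H^2v_{r-1}$ is nondecreasing because $H^2\ge1/2$, and its $L$-th term is the $v_L$ of the theorem. By Cauchy-Schwarz,
$$\frac{|b_r|^2}{v_r}\le\frac{|b_{r-1}|^2}{v_{r-1}}+|b_r-B_{l_r}b_{r-1}|^2.$$
Summing over $r$ bounds the bracket in (13) by $|b_q|^2(\frac12-\frac1{v_q})\le\frac12-\frac1{v_L}$.

**Sharpness.** Take $\Sigma=I_2$, $A_l=\mathrm{diag}(H,0)$ and $V_l=\mathrm{diag}(0,1)$, so that $\Sigma_l=I_2$ for all $l$. The first coordinates of the tokens never change, and they determine a single attention matrix $P$. The second coordinates are multiplied by $(I+P)^L$, whose norm is at least $\|P^L\|_2$. In (13), the points $b_r=(H^{L-r}v_r/v_L,\,0)$ belong to the unit ball and give the value $\frac12-\frac1{v_L}$. ∎
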